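# Training $n$ Models Costs $n^{1-2/p}$ Trainings, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning problems are often solved many times, for different task weights, data mixtures or regularization strengths. Existing guarantees for sharing work across such a sweep mostly rely on convexity. We study the gradient complexity of finding an $\epsilon$-stationary point for each of $n$ prescribed members of a $p$-parameter family of nonconvex losses. Measured in units of one worst-case training run, independent training costs $n$, and the standard analysis of warm starts gives $n^{1-1/p}$. We show that the optimal cost is $\Theta(n^{1-2/p})$ for every fixed $p\ge3$. It is constant for $p=1$ and at most $O(\log^2 n)$ for $p=2$. The algorithm warm-starts in a random order that makes the hyperparameters a martingale. We construct such orders for an arbitrary list of settings by optimal transport. For weighted sums of losses, the analysis requires only generalized smoothness of each loss, and no bound on its gradient. The lower bound holds for all randomized algorithms. With stochastic gradients, the same conclusions hold up to one more logarithmic factor.

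## 1 Introduction

Multi-task learning, data mixing and regularized learning all minimize a weighted sum of losses $F=(f_1,\dots,f_K)$, where $f_i:\mathbb R^d\to\mathbb R$. The right weights are seldom known beforehand, so one trains a model for every vector in a list $S$ of $n$ candidates. These lie in the probability simplex $\mathcal W$, which has dimension $p=K-1$. For nonconvex losses, the resulting *sweep problem* is

$$
\text{for every } w\in S,\ \text{ find } x(w)\ \text{ with }\ \|\nabla F(x(w))\,w\|\le\epsilon, \tag{1}
$$

where $\nabla F(x)\in\mathbb R^{d\times K}$ has the gradients as columns.

For $L$-smooth losses with initial gap $\Delta$, one weight vector takes $\Theta(N)$ gradient queries, where $N=L\Delta/\epsilon^2$ (Carmon et al., 2020). We call $N$ queries *one training*. For strongly convex losses, the solution moves continuously with $w$, which explains why warm starts help (Bergou et al., 2020). Without convexity, a small change of $w$ can destroy a stationary point and start a long descent. Multi-dimensional sweeps are a recognized difficulty even for convex losses (Ndiaye et al., 2019; Dong et al., 2025). This leads to the following question.

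> **Q.** *How many trainings are necessary and sufficient to solve $n$ prescribed nonconvex problems from a $p$-parameter family?*

There are **two obstacles**. First, each change of weights can undo earlier progress. The usual bound on this loss is the length of the path through $S$, which on a grid is of order at least $n^{1-1/p}$. Second, neural network losses are better described by curvature that grows with the gradient (Zhang et al., 2020), and weighted sums do not preserve this condition.

Our starting point is the analysis of the multiple gradient descent algorithm (MGDA) by Zhang, Xiao, Zou and Ji (2025). They control *every* loss along a single trajectory with moving weights, and then turn bounded losses into bounded gradients and curvature. Their weights move to avoid gradient conflict, and the output is one model. We use the movement of the weights to visit the list $S$.

### 1.1 Our Contributions

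**Martingale warm starts.** If the weights form a martingale, then training to stationarity at every visited weight takes $O(N)$ descent steps in total, in expectation. The number of visited weights does not affect this bound.

**Martingale tours of arbitrary sets.** For $p\ge3$, any $n$ points of a $p$-dimensional cube can be covered by $O(p^3n^{1-2/p})$ bounded martingales in expectation. No separation or grid structure is needed.

**Tight complexity.** Together these results solve (1) in $O(n^{1-2/p})$ trainings, plus one query per model. We prove a matching lower bound. The upper bound extends to stochastic gradients and to hyperparameters that enter the loss nonlinearly.

| Method | Assumptions | Trainings |
|---|---|---|
| Independent runs | $L$-smooth | $O(n)$ |
| Warm starts along a shortest path (Section 2.2) | $L$-smooth, bounded losses | $O(n^{1-1/p})$ |
| **Martingale sweep (Theorem 2)** | generalized smooth | $O(n^{1-2/p})$ |
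| Lower bound of Carmon et al. (2020) | $L$-smooth | $\Omega(1)$ |
| **Lower bound (Theorem 5)** | $L$-smooth | $\Omega(n^{1-2/p})$ |

*Table 1: Cost of a sweep for fixed $p\ge3$, positive weights bounded away from zero, and $n\lesssim N^{p/2}$.*

### 1.2 Related Works

**Solution paths and grid search.** Giesen et al. (2012) and Ndiaye et al. (2019) bound the number of grid points needed to approximate a one-parameter solution path. Ndiaye et al. name multi-dimensional grids as future work. Bergou et al. (2020) analyze Newton continuation over a grid of weights, and Dong et al. (2025) learn a multi-parameter solution path in a function basis. Both assume strong convexity. To our knowledge, the dependence of the nonconvex problem (1) on $n$ has not been determined before.

**Multi-objective learning.** Zhang et al. (2025) find one Pareto stationary point under the generalized smoothness of Li et al. (2023). Cristofari et al. (2025) bound the cost of producing a set of Pareto stationary points. In both cases the certifying weights are not prescribed. Celik et al. (2026) train a preference-conditioned network and show that solutions of their bilevel formulation are Pareto stationary. Lin et al. (2021) draw independent random weights to train a single model.

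**Tools.** Our random walk uses conductances equal to facet area divided by distance. These go back to Christ et al. (1982), and they form the Hessian in semi-discrete optimal transport (Kitagawa et al., 2019). Such walks are known to be reversible and driftless; see Bou-Rabee and Gwynne (2024), and Caffarelli and Gutiérrez (1997) for the continuous analogue. Our addition is a bound on the number of distinct points visited, valid for every point set when the cells have equal volume. The lower bound builds on the chain function and soft projection of Carmon et al. (2020), and on the Bernoulli noise of Arjevani et al. (2023).

## 2 Preliminaries

### 2.1 Generalized smoothness

Let $\ell:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing, and suppose that $\varphi(a)=a^2/(2\ell(2a))$ tends to infinity.

**Definition 1** (Li et al., 2023). A $C^2$ function $f$ is *$\ell$-smooth* if $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ for all $x$.

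This class is not closed under averaging. For $\ell(a)=1+a$ and any $c>0$, it contains $ce^x$ and $ce^{-x}$. Their average has gradient $0$ and curvature $c$ at the origin.

**Lemma 1** (Li et al., 2023, Lemmas 3.3 and 3.5). *Let $f$ be $\ell$-smooth with infimum $f^*>-\infty$.*

*(a) $\varphi(\|\nabla f(x)\|)\le f(x)-f^*$.*

*(b) If $\|\nabla f(x)\|\le M$ and $\|y-x\|\le M/\ell(2M)$, then $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{\ell(2M)}2\|y-x\|^2$.*

Define $M(b)=\sup\{a\ge 0:\varphi(a)\le b\}$, so that $\varphi(M(b))=b$. For $w\in S$ and $i\in\operatorname{supp}(w)$, put

$$
M_i(w)=M(\Delta/w_i),\qquad L_i(w)=\ell(2M_i(w)),\qquad L=\max_{w\in S}\sum_{i\in\operatorname{supp}(w)}w_iL_i(w).
$$

If $\ell$ is constant, $L$ is that constant. If $\ell(a)=L_0+L_1a$, the identity $\varphi(M_i(w))=\Delta/w_i$ and Young's inequality give $L\le2L_0+8KL_1^2\Delta$ for every $S$. Throughout, we assume $N=L\Delta/\epsilon^2\ge1$.

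### 2.2 Existing warm-start analysis

Suppose we visit $w_1,\dots,w_n$ in order, and obtain $x_t$ by gradient descent on $w_t^\top F$ from $x_{t-1}$. Each step lowers the current objective by $\Omega(\epsilon^2/L)$. The total decrease is

$$
\sum_{t=1}^n w_t^\top\big(F(x_{t-1})-F(x_t)\big)=w_1^\top F(x_0)-w_n^\top F(x_n)+\sum_{t<n}(w_{t+1}-w_t)^\top F(x_t). \tag{2}
$$

If the losses lie in $[0,\Delta]$, the last sum is at most $\Delta\sum_t\|w_{t+1}-w_t\|_1$. A shortest path makes this $O(\Delta n^{1-1/p})$ (Few, 1955), and a grid has no path of smaller order. This routine argument gives the second row of Table 1.

### 2.3 Martingale tours

The last sum in (2) has mean zero when the weights form a martingale. To move away from an extreme point of $S$, a martingale must risk leaving $S$, so we allow one final jump.

**Definition 2.** Let $P$ be a finite subset of a convex set $\mathcal D$. A *martingale tour* of $P$ in $\mathcal D$ is a $\mathcal D$-valued martingale $(\theta_t)_{t\ge1}$ with an almost surely finite length $\tau\ge1$ such that:

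- $\theta_1,\dots,\theta_\tau\in P$;
- $\theta_t=\theta_{\tau+1}$ for all $t>\tau$;
- the event $\{\tau\ge t\}$ is known at time $t$.

The tour *visits* $\theta_1,\dots,\theta_\tau$. No model is trained at the terminal point. When several tours are drawn in succession, each must be a martingale conditionally on the earlier ones.

## 3 Sweep Algorithms under Generalized Smoothness

### 3.1 Tours from optimal transport

Let $p\ge2$, and let $s_1,\dots,s_n$ be distinct points of $Y=[0,1]^p$. By a theorem of Aurenhammer et al. (1998), there are real numbers $h_1,\dots,h_n$ for which each of the convex polytopes

$$
C_i=\{y\in Y:\ \langle s_i,y\rangle-h_i\ge\langle s_j,y\rangle-h_j\ \text{ for all }j\}
$$

has volume $1/n$. These cells cover $Y$ and have disjoint interiors.

We form a network on $\{0,1,\dots,n\}$, in which vertex $0$ represents the boundary of $Y$. For distinct $i,j\ge1$, set

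$$
A_{ij}=C_i\cap C_j,\quad\lambda_{ij}=\|s_i-s_j\|,\qquad A_{0i}=A_{i0}=C_i\cap\partial Y,\quad\lambda_{0i}=\lambda_{i0}=1.
$$

Each edge has conductance $c_{ij}=|A_{ij}|/\lambda_{ij}$, where $|\cdot|$ denotes $(p-1)$-dimensional area.

Start a random walk at $X_0=0$, with transition probabilities proportional to the conductances. Let $\tau+1$ be its first return time to $0$. The *transport tour* is

$$
\theta_t=s_{X_t}\quad(1\le t\le\tau),\qquad\theta_{\tau+1}=\theta_\tau+\nu,
$$

where $\nu$ is the outer normal of $Y$ at a uniformly random point of $A_{X_\tau0}$. We repeat this construction on the unvisited points until none remain.

### 3.2 Training along a tour

The tours depend only on $S$ and use no oracle queries. During a tour we maintain a model $x$ and a vector $U$, whose entry $U_i$ is an upper bound on $f_i(x)-f_i(x_0)$.

The vector $\nabla F^\top\nabla F\,w$ predicts how all the losses change in one step. Zhang et al. (2025), following Liu et al. (2023), use this fact to replace gradients by loss differences. We use it in the opposite direction, so no loss values are needed.

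**Algorithm 1: Martingale sweep**

1. Draw martingale tours in $\mathcal W$ that together visit all of $S$, as in Lemma 2 below.
2. For each tour $(w_t)$, set $(x,U)\leftarrow(x_0,0)$. For $t=1,\dots,\tau$, if $w_t$ has no model yet, set $(x,U)\leftarrow\textbf{Train}(w_t,x,U)$ and output $x(w_t)=x$.

**Algorithm 2: Train$(w,x,U)$**, with step length $\gamma=\epsilon/(2L)$

1. If $w^\top U>0$, reset $(x,U)\leftarrow(x_0,0)$.
2. Obtain an estimate $G=(G_1,\dots,G_K)$ of $\nabla F(x)$. If $\|Gw\|\le3\epsilon/4$, return $(x,U)$.
3. Put $u=Gw/\|Gw\|$ and $x\leftarrow x-\gamma u$. For $i\in\operatorname{supp}(w)$, set
$$U_i\leftarrow U_i-\gamma\langle G_i,u\rangle+\gamma\epsilon/4+\gamma^2L_i(w)/2 .$$
Go to line 2.

We call line 3 a *descent step*. We call $G$ *accurate* if $\|G_i-\nabla f_i(x)\|\le\epsilon/4$ for every $i$.

## 4 Complexity Analysis of Martingale Sweeps

### 4.1 Number of tours

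**Theorem 1.** *Any $n$ points of $[0,1]^p$ can be visited by successive martingale tours in $[-1,2]^p$ whose expected number is at most*

$$
H_p(n)=\begin{cases}2,&p=1,\\ 24\ln^2(en),&p=2,\\ 12p^3n^{1-2/p},&p\ge3.\end{cases}
$$

The proof is in Appendix A. A transport tour hits a point with probability inversely proportional to that point's effective resistance to the boundary. We do not control individual resistances, since the cells can be very thin. Equal volumes are enough to control their average.

To pass to the simplex, let $\eta$ be the smallest positive entry of any $w\in S$, and put $J=\log_2(4/\eta)$. Zero entries are allowed.

**Lemma 2.** *The set $S$ can be visited by successive martingale tours in $\mathcal W$ whose expected number is at most $H$, where $H=4$ for $p=1$ and $H=3J^2H_p(n)$ for $p\ge2$.*

### 4.2 Deterministic setting

Here one query returns $\nabla F(x)$.

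**Assumption 1.** Each $f_i$ is $\ell$-smooth, and $f_i(x_0)-\inf f_i\le\Delta$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with $G=\nabla F(x)$ solves (1) almost surely. Its expected number of queries is at most $Q=n+8NH$. In particular, for $p\ge3$,*

$$
Q=n+O\!\left(p^3J^2\,n^{1-2/p}\,\frac{L\Delta}{\epsilon^2}\right).
$$

The proof is in Appendix B. Its main step is the following lemma.

**Lemma 3.** *Suppose Assumption 1 holds. Suppose also that every estimate is accurate, and is computed from the past and from random seeds independent of the tours. Then every output satisfies (1), and $\|\nabla f_i(x(w))\|\le M_i(w)$ for $i\in\operatorname{supp}(w)$. Conditionally on the earlier tours, each tour makes at most $8N$ descent steps in expectation.*

The quantity $w^\top U$ has two roles. It stays nonpositive during training, which bounds every active loss, and hence its gradient and curvature. It is also a supermartingale along the tour, and it drops at each descent step.

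The gradient bound shows that the cost saturates once the list is dense.

**Corollary 1.** *Fix $K,\ell,\Delta$ and $\eta\in(0,1/K)$. Under Assumption 1, problem (1) can be solved for all $w$ with $\min_iw_i\ge\eta$ at once. The expected number of queries is $O(\epsilon^{-\max\{2,p\}})$ for $p\ne2$, and $O(\epsilon^{-2}\log^2(1/\epsilon))$ for $p=2$.*

### 4.3 Stochastic setting

**Assumption 2.** Each query at $x$ uses a fresh random seed and returns an unbiased estimate of $\nabla F(x)$. Each column has mean squared error at most $\sigma^2$.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with median-of-means estimates solves (1) with probability at least $2/3$ within $O\big(Q(1+\sigma^2/\epsilon^2)\log(KQ)\big)$ queries.*

A single stochastic training costs $\Theta(N(1+\sigma^2/\epsilon^2))$ queries in the $L$-smooth case (Arjevani et al., 2023). The saving over independent runs is therefore the same as in Theorem 2, up to the logarithm.

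### 4.4 Nonlinear hyperparameters

Linearity in the hyperparameters can be replaced by an upper bound on the curvature in them.

**Theorem 4.** *Let $f:\mathbb R^d\times[-1,2]^p\to[0,\infty)$, and let $S\subset[0,1]^p$ have $n$ points. Suppose that:*

- *for $\theta\in S$, the function $f(\cdot,\theta)$ is $L$-smooth and $f(x_0,\theta)\le\Delta$;*
- *for some $\beta\ge0$ and every $x$, the function $\theta\mapsto f(x,\theta)-\beta\|\theta\|^2$ is concave.*

*Then an $\epsilon$-stationary point of $f(\cdot,\theta)$ can be found for every $\theta\in S$ with an expected number of evaluations of $\nabla_xf$ at most*

$$
Q'=n+8L(\Delta+4p\beta)\,\epsilon^{-2}H_p(n).
$$

*With unbiased gradients of variance at most $\sigma^2$, $O(Q'(1+\sigma^2/\epsilon^2)\log(2Q'))$ queries suffice with probability at least $2/3$.*

## 5 Matching Lower Bound

For an integer $m\ge1$, let $S_m$ be the grid of $n=m^p$ weights $w^j$, indexed by $j\in\{0,\dots,m-1\}^p$, with

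$$
w^j_i=\frac{1+j_i/m}{3K}\quad(i\le p),\qquad w_K^j=1-\sum_{i\le p}w_i^j .
$$

**Theorem 5.** *There is a universal constant $C$ with the following property. Let $K\ge2$, $\sigma\ge0$ and $N\ge CK^2m^2$. Suppose a randomized algorithm solves (1) for $S_m$ with probability at least $2/3$, in every dimension and on every instance satisfying Assumptions 1 and 2 with $\ell\equiv L$. Then its worst-case number of queries is at least*

$$
\frac{\max\{1,n^{1-2/p}\}}{CK^2}\cdot\frac{L\Delta}{\epsilon^2}\left(1+\frac{\sigma^2}{\epsilon^2}\right).
$$

*For $\sigma=0$, this remains true if the oracle also returns $F(x)$.*

The proof, in Appendix C, gives each grid weight its own region of parameter space. That region contains an independent hard problem of depth about $\Delta/m^2$, and a query reveals information about only one region.

On $S_m$ we have $J=O(\log K)$, and the additive term $n$ in $Q$ is dominated in the range of Theorem 5. For $p\ne2$, Theorems 2 and 5 thus agree up to a factor polynomial in $p$. Taking $m\asymp\sqrt N/K$ shows that the exponent in Corollary 1 is optimal when $\eta\le1/(3K)$.

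The hard losses satisfy $f_i\ge0$ and $f_i(x_0)\le\Delta$. The substitution $w_i=(1+\theta_i)/(3K)$ therefore gives the same lower bound in the setting of Theorem 4, already for $\beta=0$.

## 6 Conclusion

A sweep over $n$ settings of $p\ge3$ hyperparameters costs $\Theta(n^{1-2/p})$ nonconvex trainings in the worst case. Ordinary warm starts attain this rate when they follow martingale tours. Two gaps remain: a factor $\log^2n$ for $p=2$, and one logarithm in the stochastic setting. Our results concern stationarity and count oracle queries. They do not include the cost of computing the tours, which is independent of the losses, the model dimension and $\epsilon$.

## Appendix A: Detailed Proofs for Martingale Tours

### A.1 Range of the transport tour

**Lemma 4.** *The transport tour is a martingale tour in $[-1,2]^p$. Its expected number of distinct visited points is at least $n^{2/p}/(4p^3)$ for $p\ge3$, and at least $n/(24\ln(en))$ for $p=2$.*

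We use two standard facts about finite connected networks (Lyons and Peres, 2016, Chapter 2). Let $c_i=\sum_jc_{ij}$ and $\mathcal E(v)=\sum_{0\le j<k}c_{jk}(v_j-v_k)^2$. Let $R_i$ be the effective resistance between $0$ and $i$. Then

$$
R_i=\max_{v\ne0,\ v_0=0}\frac{v_i^2}{\mathcal E(v)},\qquad
\mathbb P_0(\text{hit }i\text{ before returning to }0)=\frac1{c_0R_i}. \tag{3}
$$

In our network, $c_0=|\partial Y|=2p$.

*Proof.* **Step 1: zero drift.** Up to null sets, $\partial C_i$ is the disjoint union of the sets $A_{ij}$ over $j\ne i$, including $j=0$. For $j\ge1$, the outer normal $\nu$ of $C_i$ on $A_{ij}$ is $(s_j-s_i)/\lambda_{ij}$. The expected increment of the tour from $s_i$ is therefore

$$
\frac1{c_i}\Big(\sum_{j\ge1,\,j\neq i}c_{ij}(s_j-s_i)+\int_{A_{i0}}\nu\Big)=\frac1{c_i}\int_{\partial C_i}\nu=0,
$$

by the divergence theorem. The last jump is a signed coordinate vector, so the tour stays in $[-1,2]^p$.

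**Step 2: total weighted area.** Take the inner product of $\int_{\partial C_i}\nu=0$ with $s_i$, and sum over $i$. An interior facet contributes $|A_{ij}|\langle s_i-s_j,s_j-s_i\rangle/\lambda_{ij}=-\lambda_{ij}|A_{ij}|$. Hence

$$
\sum_{1\le i<j}\lambda_{ij}|A_{ij}|=\sum_{i\ge1}\int_{A_{i0}}\langle s_i,\nu\rangle\le p .
$$

The inequality holds because each of the $p$ upper faces of $Y$ contributes at most $1$, and each lower face contributes at most $0$. Adding the boundary edges gives

$$
\sum_{0\le j<k}\lambda_{jk}|A_{jk}|\le3p. \tag{4}
$$

**Step 3: a bound on each resistance.** Let $\omega_p$ be the volume of the unit ball, and let $\kappa(u)=u/(p\omega_p\|u\|^p)$. For $y\notin\partial C_j$, Gauss's solid-angle formula states that

$$
\mathbf 1_{C_j}(y)=\int_{\partial C_j}\langle\kappa(z-y),\nu(z)\rangle\,dz .
$$

Fix $v$ with $v_0=0$. Multiply the formula by $v_j$ and sum over $j\ge1$. The two normals on a shared facet are opposite, so for $y$ in the interior of $C_i$,

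$$
|v_i|\le\sum_{0\le j<k}|v_j-v_k|\int_{A_{jk}}\|\kappa(z-y)\|\,dz .
$$

Average this over $y\in C_i$, and write $g_i(z)=n\int_{C_i}\|\kappa(z-y)\|\,dy$. Cauchy–Schwarz gives

$$
v_i^2\le\Big(\sum_{j<k}|v_j-v_k|\int_{A_{jk}}g_i\Big)^2\le\mathcal E(v)\sum_{j<k}\lambda_{jk}\int_{A_{jk}}g_i^2 .
$$

Each $g_i$ is bounded, since $\kappa$ is locally integrable. Thus $\mathcal E(v)=0$ forces $v=0$. The network is therefore connected, and $\tau$ is almost surely finite. By (3) and (4),

$$
\sum_{i=1}^nR_i\le\sum_{j<k}\lambda_{jk}\int_{A_{jk}}\sum_{i=1}^ng_i^2\le3pn\Lambda,\qquad\text{where }\ \Lambda=\sup_{z\in Y}\frac1n\sum_{i=1}^ng_i(z)^2. \tag{5}
$$

**Step 4: averaging over the cells.** Define $r$ by $\omega_pr^p=1/n$. The unit ball contains a cube of side $2/\sqrt p$, so $r^2\le pn^{-2/p}/4$.

Fix $z\in Y$. Split $g_i=g_i'+g_i''$ into the parts of the integral with $\|z-y\|\le r$ and $\|z-y\|>r$. The cells have disjoint interiors, so

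$$
\sum_ig_i'\le n\int_{\|u\|\le r}\|\kappa(u)\|\,du=nr,\qquad\text{and hence}\qquad\frac1n\sum_i(g_i')^2\le nr^2 .
$$

Since $n\,dy$ is a probability measure on $C_i$, Jensen's inequality gives

$$
\frac1n\sum_i(g_i'')^2\le\int_{r<\|u\|\le\sqrt p}\|\kappa(u)\|^2\,du=\frac1{p\omega_p}\int_r^{\sqrt p}t^{1-p}\,dt .
$$

For $p\ge3$, the right side is at most $nr^2/(p(p-2))\le nr^2/3$. Thus $\Lambda\le\frac83nr^2\le\frac23pn^{1-2/p}$.

For $p=2$, we have $r^2=1/(\pi n)$. Thus $\Lambda\le\frac2\pi+\frac1{2\pi}\ln(2\pi n)\le\ln(en)$.

**Step 5: the range.** By (3), Cauchy–Schwarz and (5), the expected number of distinct visited points is

$$
\sum_{i=1}^n\frac1{2pR_i}\ge\frac{n^2}{2p\sum_iR_i}\ge\frac n{6p^2\Lambda}.
$$

Substituting the bounds on $\Lambda$ proves the lemma. ∎

### A.2 Proof of Theorem 1

**Case $p=1$.** Order the points as $s_1>\dots>s_n$, and start at $s_1$. From $s_t$, move to $s_{t+1}$ with probability $(2-s_t)/(2-s_{t+1})$, and otherwise terminate at $2$. On reaching $s_n$, terminate there. This is a martingale tour in $[0,2]$. It visits all the points with probability $(2-s_1)/(2-s_n)\ge1/2$, so at most two repetitions are needed in expectation.

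**Case $p\ge3$.** Draw each transport tour on the points not yet visited, and let $\psi(k)=k^{1-2/p}$. Suppose that $k\ge1$ points remain and the next tour visits $V$ of them. Concavity of $\psi$ and Lemma 4 give

$$
\mathbb E[\psi(k)-\psi(k-V)]\ge(1-2/p)\,k^{-2/p}\,\mathbb EV\ge\frac1{12p^3}.
$$

Every tour removes at least one point, and the decrements of $\psi$ sum to $\psi(n)$. The expected number of tours is therefore at most $12p^3\psi(n)$.

**Case $p=2$.** Use $\psi(k)=\sum_{j\le k}\ln(ej)/j\le\ln^2(ek)$ instead. Its summands are non-increasing, so the expected decrement is at least $\mathbb EV\cdot\ln(ek)/k\ge1/24$. The same argument gives at most $24\psi(n)$ tours. ∎

### A.3 Proof of Lemma 2

Partition $S$ by the index $k$ of the largest coordinate, breaking ties in a fixed way.

For $p=1$, write the other coordinate as $s/2$ with $s\in[0,1]$. The tours of Section A.2 stay in $[0,2]$, so their images stay in $\mathcal W$. The two classes need at most four tours in expectation.

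For $p\ge2$, refine the partition by numbers $(a_i)_{i\ne k}$. If $w_i=0$, set $a_i=0$. Otherwise let $a_i$ be the power of two with $a_i\le w_i<2a_i$. A positive $a_i$ lies in $(\eta/2,1/2]$, so each $a_i$ takes at most $J$ values. There are thus at most $KJ^p$ classes.

Parametrize each class by the affine map

$$
w_i=a_i(1+s_i)\quad(i\ne k),\qquad w_k=1-\sum_{i\ne k}w_i .
$$

Members of the class correspond to distinct points $s\in[0,1]^p$, where we take $s_i=0$ if $a_i=0$. Cover these points by transport tours, and map the tours back. Affine images of martingales are martingales. The last jump changes one $w_i$ by $\pm a_i$ and changes $w_k$ by $\mp a_i$. Since $a_i\le w_i\le w_k$, the terminal point lies in $\mathcal W$.

For $p=2$, the total is at most $3J^2H_2(n)$. For $p\ge3$, Hölder's inequality applied to the class sizes $n_b$ gives

$$
\sum_bn_b^{1-2/p}\le(KJ^p)^{2/p}n^{1-2/p}\le3J^2n^{1-2/p}.\qquad∎
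$$

## Appendix B: Detailed Proofs for the Upper Bounds

### B.1 Proof of Lemma 3

**Bounding each loss.** A nonnegative martingale stays at zero once it gets there. Hence $\operatorname{supp}(w_t)$ can only shrink during a tour. We prove by induction that, for the current weight $w$,

$$
U_i\ge f_i(x)-f_i(x_0)\ \text{ for } i\in\operatorname{supp}(w),\qquad U_i\ge-\Delta\ \text{ for all }i, \tag{6}
$$

and that $w^\top U\le0$ whenever line 2 of Algorithm 2 is reached.

Condition (6) holds initially, and it is preserved by resets and by changes of weight. Line 1 ensures $w^\top U\le0$ on entry to the loop.

Suppose both conditions hold at line 2. Then $w^\top F(x)\le w^\top F(x_0)$, so

$$
\sum_iw_i\big(f_i(x)-\inf f_i\big)\le\Delta .
$$

All terms are nonnegative. Thus $f_i(x)-\inf f_i\le\Delta/w_i$ on $\operatorname{supp}(w)$, and Lemma 1(a) gives $\|\nabla f_i(x)\|\le M_i(w)$. Since $M_i(w)^2=2L_i(w)\Delta/w_i$ and $N\ge1$,

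$$
\frac{M_i(w)}{L_i(w)}=\sqrt{\frac{2\Delta}{w_iL_i(w)}}\ge\sqrt{\frac{2\Delta}L}\ge\gamma .
$$

Lemma 1(b) therefore applies to the descent step. Together with accuracy of $G$, it gives

$$
f_i(x-\gamma u)-f_i(x)\le-\gamma\langle G_i,u\rangle+\gamma\epsilon/4+\gamma^2L_i(w)/2 .
$$

The right side is the increment of $U_i$, so the first part of (6) is preserved. The second part follows for the updated entries from Assumption 1, and the other entries do not change. The step changes $w^\top U$ by at most

$$
-\gamma\|Gw\|+\frac{\gamma\epsilon}4+\frac{\gamma^2L}2\le-\frac{\epsilon^2}{8L}. \tag{7}
$$

This completes the induction.

Since $w^\top U\ge-\Delta$, inequality (7) shows that every call to Algorithm 2 terminates. At termination, $\|\nabla F(x)w\|\le\|Gw\|+\epsilon/4\le\epsilon$. Also, every entry of $U$ lies in $[-\Delta,\Delta/\eta]$. Indeed, whenever a step updates $U_i$, we have $w_i\ge\eta$, and $w^\top U\le0$ afterwards.

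**Counting descent steps.** Condition on the earlier tours and on all oracle seeds. The current tour remains a martingale. Let $U^{(t)}$ be the value of $U$ after time $t$, and let $D_t$ be the number of descent steps at time $t$. For $t>\tau$, set $U^{(t)}=U^{(\tau)}$ and $D_t=0$. Both quantities are determined by the tour up to time $t$. Define

$$
Z_t=w_t^\top U^{(t)}+\frac{\epsilon^2}{8L}\sum_{s\le t}D_s .
$$

A reset only lowers $w^\top U$. With (7), this gives $Z_1\le0$ and

$$
Z_{t+1}\le Z_t+(w_{t+1}-w_t)^\top U^{(t)} .
$$

The last term is bounded and has mean zero, so $\mathbb EZ_t\le0$. Since $w_t^\top U^{(t)}\ge-\Delta$, we obtain $\mathbb E\sum_{s\le t}D_s\le8N$. Monotone convergence as $t\to\infty$ finishes the proof. ∎

### B.2 Proofs of Theorem 2 and Corollary 1

Each estimate leads either to a descent step or to one of the $n$ outputs. Whether a further tour is drawn depends only on the earlier tours. Lemmas 2 and 3 therefore bound the expected number of estimates by $n+8NH$. This proves Theorem 2.

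For Corollary 1, put $M=M(\Delta/\eta)$. Let $S$ be an $\ell_1$-net of $\{w\in\mathcal W:\min_iw_i\ge\eta\}$ with radius $\epsilon/(2M)$, contained in that set and of size $O(\epsilon^{-p})$. Then $L\le\ell(2M)$. Apply Theorem 2 with accuracy $\epsilon/2$.

Given $w$, return the model of a nearest net point $w'$. By Lemma 3,

$$
\|\nabla F(x(w'))w\|\le\epsilon/2+M\|w-w'\|_1\le\epsilon .
$$

Substituting $n=O(\epsilon^{-p})$ into $Q$ gives the stated bounds. ∎

### B.3 Proof of Theorem 3

We use the median-of-means estimator of Nemirovski and Yudin (1983). Put $\delta=1/(6Q)$. Draw $\lceil8\ln(K/\delta)\rceil$ batches, each of $1+\lceil576\sigma^2/\epsilon^2\rceil$ queries.

Fix a column. By Chebyshev's inequality, each batch mean is within $\epsilon/12$ of the true gradient with probability at least $3/4$. By Hoeffding's inequality, a strict majority of the means are this close, except with probability at most $\delta/K$. Select a mean that is within $\epsilon/6$ of a strict majority of the means, or any mean if there is none. On the good event such a mean exists, and it is within $\epsilon/4$ of the true gradient. Hence each estimate $G$ is accurate with conditional probability at least $1-\delta$.

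Consider an ideal run in which every inaccurate estimate is replaced by $\nabla F(x)$. By Section B.2, this run is correct and uses at most $Q$ estimates in expectation. It therefore makes a replacement with probability at most $\delta Q=1/6$. By Markov's inequality, it uses more than $6Q$ estimates with probability at most $1/6$. Outside these two events, the real run equals the ideal run and finishes within $6Q$ estimates. ∎

### B.4 Proof of Theorem 4

Run Algorithm 1 on the tours of Theorem 1. Omit $U$ and the reset, and replace $Gw$ by an estimate of $\nabla_xf(x,\theta)$ with error at most $\epsilon/4$. Each descent step lowers $f(\cdot,\theta)$ by at least $\gamma\epsilon/2-L\gamma^2/2=\epsilon^2/(8L)$.

Let $x^{(t)}$ be the model after time $t$, and put

$$
Z_t=f(x^{(t)},\theta_t)-\beta\|\theta_t\|^2+\frac{\epsilon^2}{8L}\sum_{s\le t}D_s .
$$

By concavity and conditional Jensen's inequality, $(Z_t)$ is a supermartingale. We have $Z_1\le\Delta$, and the first two terms of $Z_t$ sum to at least $-4p\beta$. Each tour thus makes at most $8L(\Delta+4p\beta)/\epsilon^2$ descent steps in expectation. The arguments of Sections B.2 and B.3, with a single column, complete the proof. ∎

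## Appendix C: Detailed Proof of the Lower Bound

Notation introduced here is local to this appendix, and $c_0,c_1,\dots\ge1$ are universal constants. It suffices to prove Theorem 5 with the factor $n^{1-2/p}$. The factor $1$ then follows from the case $m=1$, because $S_1\subset S_m$.

### C.1 The chain function

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. For $u\in\mathbb R^T$, define

$$
\Gamma(u)=-\Psi(1)\Phi(u_1)+\sum_{t=2}^T\big[\Psi(-u_{t-1})\Phi(-u_t)-\Psi(u_{t-1})\Phi(u_t)\big].
$$

Write $u_{\le k}$ for $u$ with all coordinates after the $k$-th set to zero. For $k\ge T$ this is $u$ itself.

**Lemma 5** (Carmon et al., 2020; Arjevani et al., 2023, Lemma 2). *The gradient $\nabla\Gamma$ is $152$-Lipschitz, and $\|\nabla\Gamma\|_\infty\le23$. If $|u_T|\le1$, then some $t$ has $|u_t|\le1$ and $|\partial_t\Gamma(u)|>1$.*

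Two more properties follow from the formula. First, $|\Gamma|\le e\sqrt{2\pi e}\,T\le12T$. Second, $\Psi$ and $\Psi'$ vanish on $(-\infty,1/2]$. So if $|u_t|\le1/2$ for all $t>k$, then

$$
\Gamma(u)=\Gamma(u_{\le k+1}),\qquad\nabla\Gamma(u)=\nabla\Gamma(u_{\le k+1}),\qquad\partial_t\Gamma(u)=0\ \text{ for }t>k+1. \tag{8}
$$

### C.2 The hard losses

The variable is $x=(z,y)\in\mathbb R^p\times\mathbb R^{TD}$, and $x_0=0$. The integers $T$ and $D$ are chosen below. Split the coordinates of $y$ into $T$ groups of size $D$. For every grid index $j$ and every $t\le T$, draw $I_{j,t}$ uniformly from group $t$, all independently.

Put $R=230\sqrt T$ and $\pi(y)=y/a(y)$, where $a(y)=\sqrt{1+\|y\|^2/R^2}$. Then $\|\pi(y)\|\le R$, the Jacobian of $\pi$ is $(I-\pi\pi^\top/R^2)/a$, and its second derivative has norm $O(1/R)$. Define

$$
u^j(y)=\big(\pi(y)_{I_{j,t}}\big)_{t\le T},\qquad h_j(y)=\Gamma(u^j(y)).
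$$

By Section C.1, $|h_j|\le12T$, $\|\nabla h_j\|\le23\sqrt T$ and $\|\nabla^2h_j\|=O(1)$.

Fix a smooth radial function $\chi:\mathbb R^p\to[0,1]$ that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. With a fixed radial profile, its gradient and Hessian have norm at most a universal constant $c_0$. Set

$$
r=\sqrt{24c_0T},\qquad B=12Kmr,\qquad z_j=B\,(w^j_1,\dots,w^j_p),\qquad\chi_j(z)=\chi\big((z-z_j)/r\big).
$$

Distinct centers are at distance at least $4r$, so the *regions* $\{\|z-z_j\|<2r\}$ are disjoint. Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and let $e_K=0$. Define

$$
\bar f_i(z,y)=\tfrac12\|z-Be_i\|^2+\tfrac1{10}\|y\|^2+\sum_j\chi_j(z)h_j(y)+12T .
$$

The Hessian blocks of the sum over $j$ have norms $O(T/r^2)$, $O(\sqrt T/r)$ and $O(1)$. Hence $\bar f_i$ is $c_1$-smooth. Moreover, $\bar f_i\ge0$ and $\bar f_i(0)\le B^2/2+24T\le c_2K^2m^2T$.

Finally, rescale:

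$$
f_i(x)=\frac{4c_1\epsilon^2}L\,\bar f_i\Big(\frac{Lx}{2c_1\epsilon}\Big),\qquad T=\Big\lfloor\frac N{4c_1c_2K^2m^2}\Big\rfloor .
$$

For $C$ large enough, $T\ge1$. Each $f_i$ is $L$-smooth and nonnegative, with $f_i(0)\le\Delta$. Gradients are multiplied by $2\epsilon$, so in the unscaled variables (1) becomes $\|\nabla\bar F(z,y)w^j\|\le1/2$. We work in those variables from now on.

**Lemma 6.** *If $\|\nabla\bar F(z,y)w^j\|\le1/2$, then $|u^j_T(y)|>1$.*

*Proof.* The $z$-part of the weighted gradient is $z-z_j+\sum_{j'}h_{j'}(y)\nabla\chi_{j'}(z)$. At most one term of the sum is nonzero, and its norm is at most $12Tc_0/r=r/2$. Thus $\|z-z_j\|\le1/2+r/2\le r$. At such a point, $\chi_j(z)=1$ and all other bumps vanish.

The $y$-part of the weighted gradient is therefore

$$
\zeta=\frac y5+\frac1a\Big(g-\frac{\langle\pi,g\rangle}{R^2}\pi\Big),
$$

where $g$ is $\nabla\Gamma(u^j(y))$ placed on the coordinates $I_{j,1},\dots,I_{j,T}$. Note that $\|g\|\le R/10$. Suppose that $|u_T^j(y)|\le1$. As in Carmon et al. (2020), there are two cases.

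If $\|y\|\ge R/2$, then $a\ge\sqrt5/2$, and $\|\zeta\|\ge\frac R{10}(1-2/\sqrt5)>2$.

If $\|y\|<R/2$, then $a<\sqrt5/2$ and $|\langle\pi,g\rangle|/R^2\le1/20$. Lemma 5 gives a coordinate $i$ with $|\pi_i|\le1$ and $|g_i|>1$. Since $y_i=a\pi_i$,

$$
|\zeta_i|\ge\frac{19}{20}\cdot\frac2{\sqrt5}-\frac{\sqrt5}{10}>\frac12 .
$$

Both cases contradict $\|\zeta\|\le1/2$. ∎

### C.3 The oracle

Outside the regions, the oracle returns the exact gradients, which do not depend on the hidden indices.

Consider a query in region $j$, and write $u=u^j(y)$. Let $k$ be the largest $t$ with $|u_t|>1/2$, or $0$ if there is none. By the chain rule, $\nabla(\chi_jh_j)$ is a linear function of the pair $v=(\Gamma(u),\nabla\Gamma(u))$, and this linear map has norm $O(1)$. Define

$$
\tilde v=\big(\Gamma(u_{\le k}),\ [\nabla\Gamma(u_{\le k})]_{\le k}\big).
$$

We have $\|u_{\le k+1}-u_{\le k}\|\le1/2$. By (8) and Lemma 5, the first entries of $v$ and $\tilde v$ differ by at most $23/2$. Their second entries differ in norm by at most $76+23$.

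The oracle draws $\xi\sim\mathrm{Bernoulli}(q)$, and computes all $K$ gradients with $v$ replaced by $\tilde v+(\xi/q)(v-\tilde v)$. This estimate is unbiased. After rescaling, each column has mean squared error at most $c_3\epsilon^2(1-q)/q$. Assumption 2 therefore holds with

$$
1/q=1+\sigma^2/(c_3\epsilon^2).
$$

Given $k$, the answer involves only $I_{j,1},\dots,I_{j,k}$ when $\xi=0$. When $\xi=1$, it involves at most the one further index $I_{j,k+1}$, by (8). If $\sigma=0$, then $\xi=1$ always, and the exact loss values involve no other indices either.

### C.4 Proof of Theorem 5

Suppose that the algorithm makes at most $Q_0\le nT/(2q)$ queries. We compare its run with an auxiliary run that uses the same random seeds.

The auxiliary run keeps counters $k_j$, initially zero. We call $I_{j,1},\dots,I_{j,k_j}$ *revealed*. At a query in region $j$, the auxiliary oracle proceeds as follows.

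1. It takes $k$ to be the largest $t\le k_j$ with $|u_t|>1/2$, or $0$ if there is none.
2. If $\xi=1$ and $k_j<T$, it increases $k_j$ by one.
3. It answers as in Section C.3, with this $k$ and with $u$ replaced by $u_{\le k+1}$.

These answers depend only on revealed indices. Conditionally on the auxiliary history, the unrevealed indices thus remain independent and uniform.

Call a query or output point *lucky* if $|\pi(y)_{I_{j,t}}|>1/2$ for some index $I_{j,t}$ that is unrevealed when the point is chosen. The two runs agree up to the first lucky point. Since $\|\pi(y)\|\le R$, at most $4R^2$ coordinates of $\pi(y)$ exceed $1/2$ in absolute value. Each point of the auxiliary run is therefore lucky with probability at most $4nR^2/D$. Choose $D\ge48nR^2(Q_0+n)$. Then a lucky point occurs with probability at most $1/12$.

If no point is lucky and the algorithm succeeds, Lemma 6 forces $k_j=T$ for every $j$. This requires at least $nT$ draws with $\xi=1$. By Markov's inequality, that event has probability at most $Q_0q/(nT)\le1/2$.

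The success probability, averaged over the hidden indices, is thus at most $7/12<2/3$. The same bound holds for some fixed choice of the indices. Any algorithm as in the theorem must therefore make more than

$$
\frac{nT}{2q}\ \ge\ \frac{n^{1-2/p}N}{16c_1c_2c_3K^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)
$$

queries. ∎
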